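\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{Prescribing and learning finite-time Green's functions of parabolic partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators for time-dependent partial differential equations (PDEs) are often trained to map an initial state to the state at a later time. For a uniformly parabolic equation in divergence form, the kernel of this map is the Green's function at two fixed times. The maximum principle forces it to be nonnegative, with row and column integrals at most one. We prove a converse on a cube in any dimension $n\ge2$: every finite sine series that satisfies these conditions strictly is exactly such a Green's function. The coefficient can be taken diagonal and H\"older continuous of any prescribed order below one. The proof rests on a controllability result that steers $N^n$ solutions simultaneously at a cost of $\exp(\mathcal O(N\log N))$. The same tools determine how much data is needed to learn the kernel to accuracy $\epsilon$ in the $L^1$-norm. With access to the adjoint, $\Theta(\log^{n/2}(1/\epsilon))$ input-output pairs are necessary and sufficient. Without it, the number needed is polynomial in $1/\epsilon$, even for adaptive randomized algorithms with noise-free data and coefficients arbitrarily close to the identity.
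\end{abstract}

\section{Introduction}

Operator learning aims to recover the solution operator of an unknown PDE from examples, and its guarantees come from the structure that the PDE imposes on that operator. \citet{BKST} showed that parabolic Green's functions with bounded measurable coefficients have numerical rank $\mathcal O(\log^{n+3}(1/\epsilon))$ on well-separated domains. They learned each such block with the randomized singular value decomposition (SVD), assuming that the adjoint equation can be solved.

This leaves two questions. Does a separated block have more structure than low rank, which a better algorithm could use? Is the adjoint needed to learn it? We study both questions for the block that connects an initial time to a final time. Its kernel is that of the initial-to-final map, a standard target for neural operators \citep{FNO}.

\subsection{Finite-Time Solution Operators}

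Let $\Omega=(0,\pi)^n$ with $n\geq 2$, and consider
\begin{equation}\label{pde}
u_t-\nabla\cdot(A(x,t)\nabla u)=0\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T).
\end{equation}
A \emph{coefficient} is a measurable, real, symmetric matrix field $A$ with $\lambda I\le A\le\Lambda I$ for some $0<\lambda\le\Lambda<\infty$. Its \emph{propagator} is the map $u(\cdot,0)\mapsto u(\cdot,T)$ on $L^2(\Omega)$. The kernel of the propagator is $G_T(x,y)=G(x,T,y,0)$, where $G$ is the Green's function. By the maximum principle,
\begin{equation}\label{mp}
G_T\ge0,\qquad \int_\Omega G_T(x,y)\dd y\le1,\qquad\int_\Omega G_T(x,y)\dd x\le1 .
\end{equation}
We write $\N=\{1,2,\dots\}$, $[N]=\{1,\dots,N\}$, and $\one=(1,\dots,1)$. The Dirichlet eigenfunctions of the Laplacian, or \emph{modes}, are
\[
\phi_k(x)=(2/\pi)^{n/2}\prod_{i=1}^n\sin(k_ix_i),\qquad k\in\N^n.
\]

\subsection{Challenges and Contributions}

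\paragraph{Too few variables.} The kernel $G_T$ depends on $2n$ variables and $A$ on only $n+1$. One might therefore expect $G_T$ to satisfy hidden identities when $n\ge2$. We show that a small, rapidly varying anisotropy lets one time variable do the work of $n$. This allows us to prescribe the propagator exactly on $N^n$ modes.

\paragraph{Infinitely many modes.} An exact identity between kernels concerns all frequencies, and these must be treated in a finite total time. Diffusion at frequency $N$ needs a time of order one to offset a control cost of $\exp(N^2)$. Our cost is $\exp(\mathcal O(N\log N))$, which makes the times summable over dyadic scales.

\paragraph{Lower bounds with exact data.} One noise-free solution contains infinitely many real numbers, so an arbitrarily small remainder could reveal the whole operator. We remove all remainders and construct affine families that consist exactly of Green's functions.

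\subsection{Main Theoretical Results}

\begin{theorem}\label{main}
Let $n\ge2$, $N\geq1$, $T>0$, and $0<\alpha<1$. Let
$H(x,y)=\sum_{k,l\in[N]^n}H_{lk}\phi_l(x)\phi_k(y)$ with $H_{lk}\in\R$. Suppose that, for some $c>0$ and all $x,y\in\overline\Omega$,
\begin{equation}\label{strict}
H(x,y)\ge c\,\phi_\one(x)\phi_\one(y),\qquad\int_\Omega H(x,y')\dd y'<1,\qquad\int_\Omega H(x',y)\dd x'<1 .
\end{equation}
Then there is a diagonal coefficient $A\in C^\alpha(\overline\Omega\times[0,T])$ for which $G_T=H$.
\end{theorem}

Since $|\phi_k|\le k_1\cdots k_n\phi_\one$, the conditions \eqref{strict} are open in the matrix $(H_{lk})$. They describe the interior of the convex set defined by \eqref{mp}. Theorem~\ref{main} therefore identifies the finite sine series that are Green's functions, up to the boundary of that set. A propagator can have any positive finite rank, and it can have negative or complex eigenvalues and Jordan blocks. The ellipticity constants depend on $H$.

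The restrictions on $n$ and $\alpha$ are necessary. For $n=1$, the kernel is totally nonnegative \citep{KM}. If $A$ is Lipschitz in time, the propagator is injective \citep{LM}.

We now turn to learning. A \emph{forward query} returns $Sf$ for a chosen $f\in L^2(\Omega)$, where $S$ is the unknown propagator, and an \emph{adjoint query} returns $S^*f$. Answers are exact. Algorithms may be adaptive and randomized, and computation is free. An algorithm succeeds if, for every coefficient with $\lambda I\le A\le\Lambda I$, its output satisfies $\|\tilde G-G_T\|_{L^1(\Omega\times\Omega)}\le\epsilon$ with probability at least $2/3$. Let $\mathcal N_{\rm adj}(\epsilon)$ be the least number of queries of a successful algorithm. Let $\mathcal N_{\rm fwd}(\epsilon)$ be the least number when only forward queries are allowed.

\begin{theorem}\label{learn}
Let $n\ge2$, $T>0$, and $0<\lambda<\Lambda$. There are $c,C>0$ such that, for all sufficiently small $\epsilon$,
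\[
c\log^{n/2}(1/\epsilon)\le\mathcal N_{\rm adj}(\epsilon)\le C\log^{n/2}(1/\epsilon),\qquad
\epsilon^{-c}\le\mathcal N_{\rm fwd}(\epsilon)\le\epsilon^{-C}.
\]
If $\Lambda$ and $1/\lambda$ exceed a constant depending only on $n$ and $T$, then $\mathcal N_{\rm fwd}(\epsilon)\ge c\,\epsilon^{-n}$.
\end{theorem}

The first upper bound is attained by the randomized SVD, which is thus optimal up to a constant factor. Losing the adjoint increases the amount of data exponentially.

\subsection{Related Works}

Deciding which stochastic matrices arise from continuous-time Markov chains is the embedding problem of \citet{Elf}. Even for time-dependent rates there are obstructions beyond positivity, such as $0<\det P\le\prod_iP_{ii}$ \citep{Good}. Theorem~\ref{main} treats the analogous problem for diffusions. The inverse problem for the initial-to-final map of the heat operator is studied by \citet{AAC}.

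Following \citet{Plis}, \citet{Miller} constructed a parabolic equation with one solution that vanishes in finite time, and \citet{Mand} reached every H\"older exponent below one. Related constructions of single, rapidly decaying solutions are due to \citet{KLP} and \citet{Rowan}. We borrow from this literature the idea of moving a solution through ever higher pure modes, and that of using anisotropy to change which mode dominates.

Our control argument uses the moment method \citep{FR} on shrinking time intervals \citep{LR}. A quadratically convergent iteration of this kind was used for a single solution by \citet{ACU} and \citet{Rowan}. The new ingredient is Lemma~\ref{moment}, which handles $N^n$ solutions at a cost whose logarithm is almost linear in $N$.

Elliptic solution operators can be learned from polylogarithmically many pairs \citep{BHT,SO}. Without the adjoint, \citet{BHOT} obtained algebraic rates and asked whether the adjoint is essential in the parabolic setting. \citet{GO} obtained polylogarithmic forward-only bounds for asymptotically smooth kernels, and \citet{HHT} proved forward-only lower bounds for general matrices. Theorem~\ref{learn} gives an exponential separation within a class of PDE solution operators.

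\subsection{Organization of the Paper}

Section~\ref{s2} fixes notation and recalls standard facts. Section~\ref{s3} proves the controllability result. We prove Theorem~\ref{main} in Section~\ref{s4} and Theorem~\ref{learn} in Section~\ref{s5}, and discuss limitations in Section~\ref{s6}.

\section{Background}\label{s2}

\subsection{Definitions and Notation}

Unmarked norms are $L^2(\Omega)$-norms or operator norms. Let $V_N$ be the span of the modes with $k\in[N]^n$. We enumerate $\N^n$ as $k^{(1)},k^{(2)},\dots$ in order of nondecreasing Euclidean length and call $j$ the \emph{index} of $k^{(j)}$. The orthogonal projection onto the first $K$ modes is $P_K$. Comparing lattice points with volumes gives
\begin{equation}\label{weyl}
|k^{(j)}|=2(j/\omega_n)^{1/n}+\mathcal O(1),
\end{equation}
where $\omega_n$ is the volume of the unit ball. We write $k^2=(k_1^2,\dots,k_n^2)$, and $e_1$ for the first coordinate vector. The backward heat flow $e^{-t\Delta}$ is only applied to finite sums of modes. On $V_N$ its norm is at most $e^n$ when $t\le N^{-2}$.

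We use the following standard facts \citep[Chap.~III]{LSU}. The propagators $U(t,s)$ of \eqref{pde} are strongly continuous contractions. Concatenating coefficients in time composes their propagators, and reversing time gives the adjoint. The coefficient $\theta A(x,\theta t)$ on $[0,T/\theta]$ has the same propagator as $A$. Dirichlet solutions of $z_t-\nabla\cdot(A\nabla z)=\nabla\cdot F$ satisfy
\begin{equation}\label{energy}
\|z(t)\|^2+\lambda\int_0^t\|\nabla z\|^2\le\|z(0)\|^2+\lambda^{-1}\int_0^t\|F\|^2 .
\end{equation}
Finally, $G_T$ is H\"older continuous on $\overline\Omega\times\overline\Omega$, with exponent and norm controlled by $n,\lambda,\Lambda,T$.

\subsection{Tame Coefficients}

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2]$. Constants $c,C>0$ may depend on $n,\alpha,\delta$. Let $\|\cdot\|_\alpha$ be the larger of the supremum norm and the $\alpha$-H\"older seminorm in $(x,t)$.

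A coefficient is \emph{elementary} if it is diagonal, equals $I$ at both ends of its time interval, and satisfies $\|A-I\|_\alpha\le\delta/2$. It is \emph{tame} if it is elementary on each of countably many non-overlapping closed intervals and equals $I$ elsewhere. Countable concatenations of tame coefficients with finite total duration are tame.

A tame coefficient satisfies $\|A-I\|_\alpha\le\delta$. Indeed, if $s$ and $t$ do not lie in a common piece, then each is within $|t-s|$ of a time at which $A=I$.

\subsection{Randomized Singular Value Decomposition}

Let $F$ be a matrix with singular values $\sigma_j$, let $K\ge2$, and let $P$ be the orthogonal projection onto the span of the images under $F$ of $2K+1$ independent standard Gaussian vectors. Then \citep[Thm.~10.5]{HMT}
\begin{equation}\label{rsvd}
\mathbb E\|(I-P)F\|_{\rm HS}\le\Big(2\sum_{j>K}\sigma_j^2\Big)^{1/2},
\end{equation}
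where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

\section{Exact Control of the Low Frequencies}\label{s3}

In this section we use coefficients of the form $A=\diag(\xi'(t))+b(x,t)e_1e_1^\top$, where $\xi(t)=t\one+\psi(t)\in\R^n$ and both $\psi$ and $b$ are small.

\subsection{A Multivariate Moment Problem}

The path $\xi$ is chosen so that the linearized control problem becomes polynomial interpolation in $n$ variables, of degree $\mathcal O(N)$.

\begin{lemma}\label{moment}
Let $2\le N\le L$ be integers, $0<\tau\le1$, and $M=(L/\tau)^{CN}$ with $C$ sufficiently large. There are smooth functions $\psi:[0,\tau]\to\R^n$ and $b_{lk}(x,t)$, for $k\in[N]^n$ and $l\in[L]^n$, with the following properties. The functions $\psi,\psi',b_{lk}$ vanish at $t=0$ and $t=\tau$, we have $\|\psi'\|_\alpha\le\delta/4$ and $\sum_{k,l}\|b_{lk}\|_\alpha\le M$, and
\begin{equation}\label{biorth}
\int_0^\tau e^{\xi(t)\cdot(l'^2-k'^2)}\int_\Omega b_{lk}\,\partial_1\phi_{k'}\,\partial_1\phi_{l'}\dd x\dd t=\delta_{kk'}\delta_{ll'}
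\qquad\text{for all }k'\in[N]^n,\ l'\in\N^n .
\end{equation}
\end{lemma}

\begin{proof}
Put $d=2nN$, $D=(d+1)^n$, and $w=(\tau/L)^{C_1}$ with $C_1$ large. In bounds of the form $L^C$ below, $C$ does not depend on $C_1$. Give each pair $(k,l)$ its own time slot of length $Dw$. All $(NL)^n$ slots fit in $[0,\tau L^{-2}]$, and we set $\psi=0$ outside them. Fix a pair with slot $[t_*,t_*+Dw]$ and let $m=k+l$, so that $2\le m_i\le2L$.

\emph{Step 1: the path.} Let $q=(1,d+1,\dots,(d+1)^{n-1})$. For $p\in\{0,\dots,d\}^n$, define
\[
t_p=w\,q\cdot p,\qquad z_i(p)=1+2m_i(t_p+w^2p_i),\qquad \xi^p_i=\frac{\log z_i(p)}{2m_i}.
\]
The times $t_p$ enumerate $0,w,\dots,(D-1)w$. We have $1\le z_i(p)\le2$, and $|\log(1+x)-x|\le x^2/2$ for $x\ge0$ gives $|\xi^p-t_p\one|\le L^Cw^2$.

Set $\psi=\xi^p-t_p\one$ on $t_*+t_p+[0,w/2]$. This value is zero for $p=0$, and we also set $\psi=0$ at the end of the slot. Join consecutive values by rescaled copies of a fixed smooth step function. Then $|\psi'|\le L^Cw$ and $|\psi''|\le L^C$, so $\|\psi'\|_\alpha\le L^Cw^{1-\alpha}\le\delta/4$. Moreover,
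\begin{equation}\label{plateau}
\xi(t_*+t_p+r)=\xi^p+(t_*+r)\one,\qquad0\le r\le w/2 .
\end{equation}

\emph{Step 2: interpolation.} The map $p\mapsto z(p)$ extends to an affine bijection of $\mathbb C^n$, with inverse
\[
y(z)=w^{-2}\Big(\zeta-\frac{q\cdot\zeta}{q\cdot\one+w}\one\Big),\qquad\zeta_i=\frac{z_i-1}{2m_i}.
\]
On the unit polydisc we have $|\zeta_i|\le1/2$, and hence $|y_i(z)|\le w^{-2}$. Let $\ell_p$ be the tensor-product Lagrange polynomials of the grid $\{0,\dots,d\}^n$, and let $\gamma_p$ be the coefficient of the monomial $z^{N\one-k}$ in $\ell_p(y(z))$. Cauchy's estimate gives $|\gamma_p|\le(w^{-2}+d)^{nd}$.

For $j\in\{-N,\dots,N\}^n$, the monomial $z^{N\one+j}$ has total degree at most $d$ in $z$, and hence in $y$. It therefore equals $\sum_pz(p)^{N\one+j}\ell_p(y(z))$. Comparing coefficients yields
\begin{equation}\label{interp}
\sum_p\gamma_p\,z(p)^{N\one+j}=\delta_{j,-k}.
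\end{equation}

\emph{Step 3: the control.} Fix $0\le\chi\in C_c^\infty(0,1/2)$ with integral one, let $\chi_w=w^{-1}\chi(\cdot/w)$, and put
\[
\beta(t)=\sum_p\gamma_p\,z(p)^{N\one}e^{-\xi^p\cdot m^2}\chi_w(t-t_*-t_p).
\]
Let $\nu(j)_i=m_i^2+2m_ij_i$. Since $e^{\xi^p\cdot\nu(j)}=e^{\xi^p\cdot m^2}z(p)^j$, equations \eqref{plateau} and \eqref{interp} give
\begin{equation}\label{time}
\int_0^\tau\beta(t)e^{\xi(t)\cdot\nu(j)}\dd t=\Phi\,\delta_{j,-k},\qquad
\Phi=\int\chi_w(r)e^{(t_*+r)(|l|^2-|k|^2)}\dd r\ge e^{-n}.
\end{equation}
Define
\[
b_{lk}(x,t)=\frac{(-1)^{n-1}2^n}{k_1l_1\Phi}\,\beta(t)\prod_{i=1}^n\cos(m_ix_i).
\]
The integral $\int_\Omega\prod_i\cos(m_ix_i)\,\partial_1\phi_{k'}\partial_1\phi_{l'}\dd x$ vanishes unless $m_i\in\{k_i'+l_i',|k_i'-l_i'|\}$ for every $i$. In that case there is $j\in\{-N,\dots,N\}^n$ with $k_i'=|j_i|$ and $l_i'=|m_i+j_i|$. Then $l'^2-k'^2=\nu(j)$, and $j=-k$ exactly when $(k',l')=(k,l)$. For this pair the spatial integral equals $(-1)^{n-1}2^{-n}k_1l_1$. Thus \eqref{time} implies \eqref{biorth}. The bound on $\gamma_p$ shows that the $C^1$-norms of the $b_{lk}$ sum to at most $(L/\tau)^{CN}$.
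\end{proof}

\subsection{Removing the Nonlinear Error}

\begin{lemma}\label{step}
In the setting of Lemma~\ref{moment}, let $R:V_N\to L^2(\Omega)$ be linear with $\|R\|\le\rho\le\delta/(4M)$. There is an elementary coefficient of duration $\tau$ whose propagator $U$ satisfies
\[
\|U-e^{\tau\Delta}\|\le CM\rho,\qquad\|U(I+R)-e^{\tau\Delta}\|_{V_N\to L^2}\le e^{-\tau L^2}\rho+CM^2\rho^2 .
\]
\end{lemma}

\begin{proof}
Take $b=\sum_{k,l}\langle R\phi_k,\phi_l\rangle b_{lk}$, so that $\|b\|_\alpha\le M\rho$. Let $A_0=\diag(\xi')$ and $A=A_0+be_1e_1^\top$. Then $A$ is elementary. Write its solution with initial value $f$ as $u^0+v+r$. Here $u^0$ is the solution for $A_0$, we have $v(0)=r(0)=0$, and
\[
v_t-\nabla\cdot(A_0\nabla v)=\partial_1(b\,\partial_1u^0),\qquad r_t-\nabla\cdot(A\nabla r)=\partial_1(b\,\partial_1v).
\]
Since $\xi(\tau)=\tau\one$, we have $u^0(\tau)=e^{\tau\Delta}f$. Three applications of \eqref{energy} give $\|v(\tau)\|\le CM\rho\|f\|$ and $\|r(\tau)\|\le CM^2\rho^2\|f\|$. This proves the first bound.

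For $f=\phi_k$ we have $u^0=e^{-\xi(t)\cdot k^2}\phi_k$, and therefore
\[
\langle v(\tau),\phi_l\rangle=-e^{-\tau|l|^2}\int_0^\tau e^{\xi\cdot(l^2-k^2)}\int_\Omega b\,\partial_1\phi_k\,\partial_1\phi_l\dd x\dd t .
\]
By \eqref{biorth}, $v(\tau)=-e^{\tau\Delta}\Pi Rf$ for $f\in V_N$, where $\Pi$ is the orthogonal projection onto $V_L$. Applying the first bound to $Rf$, we obtain
\[
U(I+R)f-e^{\tau\Delta}f=e^{\tau\Delta}(I-\Pi)Rf+\mathcal O(M^2\rho^2\|f\|),
\]
which proves the second bound.
\end{proof}

\begin{proposition}\label{steer}
There is a constant $C_0$ such that the following holds for all $N\ge2$, with $\eta_N=N^{-C_0N}/(2e^n)$. In each case $U$ is the propagator of a tame coefficient.
\begin{enumerate}
\item[(a)] If $R:V_N\to L^2(\Omega)$ and $\|R\|\le N^{-C_0N}$, one can achieve $U(I+R)=e^{\Delta/N^2}$ on $V_N$ in time $N^{-2}$.
\item[(b)] If $E:V_N\to V_N$ and $\|E\|\le\eta_N$, one can achieve $U=(I+E)e^{\Delta/N^2}$ on $V_N$ in time $N^{-2}$.
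\item[(c)] There is $C_N\geq N$ such that, if $L\ge C_N$, $Z:V_N\to V_L$, and $\|Z\|\le L^{-C_N}$, one can achieve $U=e^{2\Delta/L^2}(I+Z)$ on $V_N$ in time $2L^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $X=C_0N\log N$. For $j\ge0$, set
\[
\rho_j=e^{-(3/2)^jX},\qquad\tau_j=2^{-j-1}N^{-2},\qquad L_j=2^jN\lceil X\rceil .
\]
Then $e^{-\tau_jL_j^2}\le\rho_j$, and the corresponding costs satisfy $\log M_j\le CN(j+\log N+\log X)$. For $C_0$ large, we have $M_j\le\rho_j^{-1/8}$ for all $j$ and $N$.

Start from $R_0=R$. Let $U_j$ be the propagator that Lemma~\ref{step} provides for $R_j,\rho_j,\tau_j,L_j$, and define $R_{j+1}$ by $I+R_{j+1}=U_j(I+R_j)e^{-\tau_j\Delta}$ on $V_N$. By induction,
\[
\|R_{j+1}\|\le e^n\big(\rho_j^2+C\rho_j^{7/4}\big)\le\rho_{j+1}.
\]
With $t_j=\sum_{i<j}\tau_i$, the concatenated coefficient satisfies $U(t_j,0)(I+R)=(I+R_j)e^{t_j\Delta}$ on $V_N$. Letting $j\to\infty$ proves (a).

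(b) Apply (a) with $I+R=e^{-\Delta/N^2}(I+E)^{-1}e^{\Delta/N^2}$.

(c) We use Lemma~\ref{step} on $J=L^2$ consecutive intervals of length $\tau=L^{-4}$, with frequency cutoff $L^3$. Thus $M\le L^{CN}$. Let $t_j=j\tau$ and $Z_j=e^{t_j\Delta}Ze^{-t_j\Delta}$, so that $\|Z_j\|\le e^n\|Z\|$. Define $R_j$ by
\[
U(t_j,0)e^{-t_j\Delta}=I+Z_j+R_j\quad\text{on }V_N .
\]
In particular, $R_0=-Z$. On $[t_j,t_{j+1}]$, use the coefficient that Lemma~\ref{step} provides for $R_j$. Its first bound applied to $Z_j$, together with its second bound, gives
\[
\|R_{j+1}\|\le C\big(e^{-L^2}+M^2\|R_j\|+M\|Z\|\big)\|R_j\|\le\tfrac12\|R_j\|
\]
when $C_N$ is large. Hence $\|R_J\|\le2^{-L^2}$.

The map $Y=I+Z_J:V_N\to V_L$ has a left inverse $Y^+:V_L\to V_N$ of norm at most $2$. So $\|R_JY^+\|\le L^{-C_0L}$ for large $L$. Part (a), with $L$ in place of $N$, gives a propagator $U'$ with $U'(I+R_JY^+)=e^{\Delta/L^2}$ on $V_L$. Therefore, on $V_N$,
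\[
U'U(t_J,0)=U'(Y+R_J)e^{\Delta/L^2}=e^{\Delta/L^2}Ye^{\Delta/L^2}=e^{2\Delta/L^2}(I+Z).\qedhere
\]
\end{proof}

\section{Green's Functions with a Prescribed Kernel}\label{s4}

We first turn the small corrections of Section~\ref{s3} into exact permutations of modes. These let us delete all high frequencies, which reduces Theorem~\ref{main} to a finite-dimensional approximation problem.

\subsection{Permuting Modes}

\begin{lemma}\label{swap}
Let $N\geq2$, $\tau=N^{-1/2}$, and $\kappa=c\tau^{1+\alpha}$ with $c$ sufficiently small. Consider disjoint pairs $\{k,l\}\subset[N]^n$, each satisfying
\begin{equation}\label{gap}
\kappa\,|l_1^2-k_1^2|\ge2\tau\,\big||l|^2-|k|^2\big|+2\log(1/\eta_N).
\end{equation}
There is a tame coefficient of duration at most $5\tau$ that sends each paired mode to a multiple of its partner and acts as the heat flow on the other modes of $V_N$.
\end{lemma}

\begin{proof}
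With $\chi$ as in Lemma~\ref{moment}, the coefficients $A_\pm=I\pm c\tau^\alpha\chi(t/\tau)e_1e_1^\top$ are elementary on $[0,\tau]$. Run $A_-$ and then $A_+$, using Proposition~\ref{steer}(b) before, between, and after them. On $V_N$ the propagator is
\[
(I+E_3)H_+(I+E_2)H_-(I+E_1)e^{\Delta/N^2},\qquad H_\pm\phi_k=e^{-(\tau+N^{-2})|k|^2\mp\kappa k_1^2}\phi_k .
\]
The $E_i$ are at our disposal, subject to $\|E_i\|\le\eta=\eta_N$. We take them block diagonal with respect to the pairs and zero on unpaired modes. On an unpaired mode the terms $\mp\kappa k_1^2$ cancel, leaving the heat flow.

Order each pair so that $k_1<l_1$. By \eqref{gap}, in the basis $(\phi_k,\phi_l)$ the operators $H_-$ and $H_+$ are multiples of $\diag(1,p)$ and $\diag(1,q)$, with $p\ge\eta^{-2}$ and $0<q\le\eta^2$. Now
\[
\begin{pmatrix}1&0\\q/\eta&1\end{pmatrix}
\begin{pmatrix}1&0\\0&q\end{pmatrix}
\begin{pmatrix}1&-\eta\\0&1\end{pmatrix}
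\begin{pmatrix}1&0\\0&p\end{pmatrix}
\begin{pmatrix}1&0\\1/(\eta p)&1\end{pmatrix}
=\begin{pmatrix}0&-\eta p\\q/\eta&0\end{pmatrix},
\]
and all three shears are within $\eta$ of the identity.
\end{proof}

\begin{lemma}\label{shift}
Let $\gamma=(1-\alpha)/(4n)$. For all large $K$ there is a tame coefficient of duration at most $CK^{-\gamma}$ that acts as the heat flow on the first $K$ modes, and sends each mode with index in $(K,2K]$ to a multiple of a mode with index in $(2K,4K]$.
\end{lemma}

\begin{proof}
Let $N=\lceil|k^{(4K)}|\rceil\asymp K^{1/n}$, $r=\lceil N^{(1+\alpha)/4}\rceil$, and $W=\lceil K/r\rceil$. For large $K$ we have $K\le rW\le3K/2$. Split the indices in $(K,K+2rW]$ into $2r$ consecutive blocks of size $W$.

By \eqref{weyl}, two adjacent blocks lie in a spherical shell of radius comparable to $N$ and thickness at most $CN/r$. A slab of width $3\theta N$ contains at most a fraction $C\sqrt\theta$ of a sphere of such a radius. Attach a unit cube to each lattice point. We see that, for large $N$, at most $C\sqrt\theta N^n/r$ points of the two blocks have first coordinate in any given interval of length $2\theta N$. Fix $\theta>0$, independent of $K$, so that this number is at most $W/2$.

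Join $k$ in one block to $l$ in the next when $|k_1-l_1|>\theta N$. This bipartite graph has minimum degree at least $W/2$, so Hall's theorem gives a perfect matching. Matched points satisfy
\[
|l_1^2-k_1^2|\ge\theta^2N^2,\qquad\big||l|^2-|k|^2\big|\le CN^2/r .
\]
The left side of \eqref{gap} is thus at least $cN^{(3-\alpha)/2}$. The right side is at most $CN^{(5-\alpha)/4}+CN\log N$. Since $\alpha<1$, condition \eqref{gap} holds for large $K$. One use of Lemma~\ref{swap} can therefore exchange the contents of any disjoint pairs of adjacent blocks.

For $1\le i\le r$, move the original content of block $i$ up by one position in each of the rounds $r-i+1,\dots,2r-i$. In round $t$ it is exchanged between positions $2i+t-r-1$ and $2i+t-r$. The exchanges in a round are thus disjoint, and they do not touch contents that are waiting to start or have already arrived. After $2r-1$ rounds, the content of block $i$ is in block $r+i$, whose indices lie in $(2K,4K]$. The total time is at most $10rN^{-1/2}\le CK^{-\gamma}$.
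\end{proof}

\subsection{Exact Spectral Truncation}

\begin{proposition}\label{trunc}
For each $\tau_0>0$ there is $K_0$ such that, for all $K\ge K_0$ and $\tau\geq\tau_0$, the operator $e^{\tau\Delta}P_K$ is the propagator of a tame coefficient of duration $\tau$.
\end{proposition}

\begin{proof}
Concatenate the coefficients of Lemma~\ref{shift} for $K,2K,4K,\dots$ in this order, and call the result $\mathcal A_K$. Its duration is at most $CK^{-\gamma}$, and it acts as the heat flow on the first $K$ modes. After $j$ stages, a mode with index in $(K,2K]$ has become a bounded multiple of a mode with index above $2^jK$. These states converge weakly to zero. By continuity in time, $\mathcal A_K$ annihilates the mode.

Next, concatenate $\dots,\mathcal A_{4K},\mathcal A_{2K},\mathcal A_K$ in this order, with the stages accumulating at time $0$. The total duration $\tau'$ is again at most $CK^{-\gamma}$. Let $t_j$ be the starting time of $\mathcal A_{2^jK}$, so that $t_j\downarrow0$, and fix a mode $\phi$. If $j$ is large and we start from $\phi$ at time $t_j$, it follows the heat flow until a stage annihilates it. Such a stage occurs exactly when its index exceeds $K$. Thus
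\[
U(\tau',t_j)\phi=e^{(\tau'-t_j)\Delta}P_K\phi .
\]
Since $U(t_j,0)\phi\to\phi$ and propagators are contractions, $U(\tau',0)=e^{\tau'\Delta}P_K$. For large $K$ we have $\tau'\le\tau_0$, and we set $A=I$ on $[\tau',\tau]$.
\end{proof}

\subsection{Approximating Substochastic Operators}

An operator $B$ is \emph{doubly substochastic} if it preserves nonnegativity and satisfies $B1\le1$ and $B^*1\le1$. Such an operator is a contraction on $L^2(\Omega)$. The next proof combines counter-current heat exchange \citep[see][]{MP} with the classical approximation of Markov operators by permutations \citep{Brown}. Here the ellipticity constants are unrestricted.

\begin{proposition}\label{approx}
Let $B$ be doubly substochastic, $K\ge1$, and $\epsilon>0$. There is a smooth coefficient $a(x,t)I$, equal to $I$ at both ends of its time interval, whose propagator satisfies $\|P_K(U-B)P_K\|<\epsilon$.
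\end{proposition}

\begin{proof}
It suffices to find a measurable $a$. Indeed, by \eqref{energy}, almost everywhere convergence of coefficients with common ellipticity bounds implies strong convergence of propagators. Let $\mathcal S$ be the strong closure of the propagators of measurable scalar coefficients. It is closed under products.

\emph{Step 1: averaging and deleting.} Let $D$ be a connected finite union of open boxes with $\overline D\subset\Omega$. Let $\mathsf E_D$ be the orthogonal projection that replaces a function on $D$ by its mean over $D$. Take $a=1/\theta$ on $D$ and $a=\theta$ elsewhere, for one unit of time. Let $U_\theta$ be the propagator, which is self-adjoint, and let $\mathcal E(f)=\int a|\nabla f|^2$. The spectral theorem gives
\[
\|U_\theta f-f\|^2\le\mathcal E(f),\qquad\mathcal E(U_\theta f)\le\|f\|^2 .
\]
By the first bound, $U_\theta f\to f$ as $\theta\to0$ for every $f\in C_c^\infty(\Omega)$ that is constant on $D$. These functions are dense in $\ran\mathsf E_D$. The second bound and Poincar\'e's inequality give
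\[
\|U_\theta(I-\mathsf E_D)\|=\|(I-\mathsf E_D)U_\theta\|\le C_D\sqrt\theta .
\]
Hence $\mathsf E_D\in\mathcal S$.

This remains true when $D$ is a union of any two disjoint boxes in $\Omega$. Since $n\ge2$, we can shrink the boxes slightly and join them by a tube of arbitrarily small volume. If $D$ is instead a cube in a corner of $\Omega$, the same argument with Friedrichs' inequality shows that multiplication by $1_{\Omega\setminus D}$ belongs to $\mathcal S$.

\emph{Step 2: exchanging cells.} Let $Q,Q'$ be two cells of a uniform grid. Cut them into equal slices $Q_1,\dots,Q_m$ and $Q'_1,\dots,Q'_m$. Let $W_m\in\mathcal S$ apply the operators $\mathsf E_{Q_i\cup Q'_j}$ in the lexicographic order of $(i,j)$.

Mass that starts in $Q_i$ follows a random walk on the pairs, beginning at $(i,1)$. At each step one of the two coordinates increases by one, each with probability $1/2$. The mass ends in $Q'$ if the first coordinate increases $m-i+1$ times before the second increases $m$ times. For any fixed $\theta>0$, the law of large numbers shows that this probability tends to one uniformly in $i\ge\theta m$.

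Thus $\int_{Q'}W_m1_Q\to|Q|$. Since $W_m$ preserves mass and $0\le W_m1_Q\le1$, it follows that $W_m1_Q\to1_{Q'}$ in $L^2$. Also, $W_m$ fixes $1_{Q\cup Q'}$ and the indicators of all other cells. So, on the step functions of the grid, every transposition of cells is a limit of propagators. Using the deletion of a corner cell, the same holds for every map that deletes some cells and sends the others to distinct cells.

\emph{Step 3: rounding.} Choose a uniform grid with cells $R_i$ whose step-function projection $\Pi$ satisfies $\|(I-\Pi)P_K\|<\epsilon/8$. The matrix $p_{ij}=\langle B1_{R_j},1_{R_i}\rangle/|R_j|$ is nonnegative, with row and column sums at most one. Divide each cell into $m$ equal subcubes. We can then send $\lfloor mp_{ij}\rfloor$ subcubes of $R_j$ to subcubes of $R_i$, without repeating a source or a target, and delete the rest. For large $m$, Step~2 gives a propagator with $\|\Pi(U-B)\Pi\|<\epsilon/2$. Finally,
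\[
\|P_K(U-B)P_K\|\le\|\Pi(U-B)\Pi\|+4\|(I-\Pi)P_K\|<\epsilon.\qedhere
\]
\end{proof}

\subsection{Realizing the Kernel Exactly}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $S$ be the operator with kernel $H$. Since \eqref{strict} is an open condition, there is $\tau>0$ such that the kernel of $B_0=e^{-\tau\Delta}Se^{-2\tau\Delta}$ also satisfies \eqref{strict}. Here $B_0$ is defined on $V_N$ and extended by zero on $V_N^\perp$. Choose $K$ so large that $V_N\subset\ran P_K$ and Proposition~\ref{trunc} applies with $\tau_0=\tau$. Then choose $L\geq2$ with $\ran P_{2K}\subset V_L$ and $L^{-2}\le\tau$.

The operator $B_0$ may be singular on $\ran P_K$, so we embed it in an invertible one. On $\ran P_{2K}$, split into its first and last $K$ modes, define
\[
B=\begin{pmatrix}B_0&\theta I\\\theta I&0\end{pmatrix},
\]
and extend $B$ by zero. It is invertible on $\ran P_{2K}$ for $\theta>0$. It is doubly substochastic for small $\theta$, again because \eqref{strict} is open.

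By Proposition~\ref{approx}, there is a propagator $U$ for which $B'=P_{2K}UP_{2K}$ is as close to $B$ as we wish. We choose it so that $B'$ is invertible on $\ran P_{2K}$ and $E=((B')^{-1}B-I)P_{2K}$ has norm at most $\eta_L$. Then $P_{2K}U(I+E)P_{2K}=B$.

Now concatenate four coefficients:
\begin{enumerate}
\item one with propagator $e^{(2\tau-L^{-2})\Delta}P_K$, from Proposition~\ref{trunc};
\item one acting as $(I+E)e^{\Delta/L^2}$ on $V_L$, from Proposition~\ref{steer}(b);
\item the one with propagator $U$;
\item one with propagator $e^{\tau\Delta}P_K$, from Proposition~\ref{trunc}.
\end{enumerate}
The resulting propagator is
\[
e^{\tau\Delta}P_KU(I+E)P_Ke^{2\tau\Delta}=e^{\tau\Delta}P_KBP_Ke^{2\tau\Delta}=e^{\tau\Delta}B_0e^{2\tau\Delta}=S .
\]
Each of the four coefficients is diagonal, lies in $C^\alpha$, and equals $I$ at its endpoints. Their concatenation is therefore diagonal and in $C^\alpha$. Rescaling time makes its duration $T$.
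\end{proof}

\section{Learning Rates with and without the Adjoint}\label{s5}

This section proves Theorem~\ref{learn}. Constants may now also depend on $\lambda,\Lambda,T$.

\subsection{Upper Bounds}

Let $S$ be the unknown propagator, and let $\Pi$ be the projection onto step functions on a grid of width $h$. The H\"older continuity of $G_T$ gives $\|S-S\Pi\|_{\rm HS}\le Ch^c$. The Hilbert--Schmidt norm controls the $L^1$-norm of the kernel. Querying the indicator of every cell therefore shows that $\mathcal N_{\rm fwd}(\epsilon)\le\epsilon^{-C}$.

To bound the singular values $\sigma_j$ of $S$, we use volume contraction, as in \citet{CFT}. Let $u_1,\dots,u_K$ solve \eqref{pde} with the leading right singular functions as initial data. The function $\Psi=\det[u_j(x^i,t)]_{i,j\le K}$ solves a parabolic Dirichlet problem on $\Omega^K$ with lower ellipticity constant $\lambda$. It is antisymmetric in $x^1,\dots,x^K$, so
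\[
\|\nabla\Psi\|^2\ge\sum_{j\le K}|k^{(j)}|^2\,\|\Psi\|^2\ge cK^{1+2/n}\|\Psi\|^2 .
\]
Since $\|\Psi(T)\|=\sigma_1\cdots\sigma_K\|\Psi(0)\|$, the energy identity yields $\sigma_K\le\exp(-cK^{2/n})$.

Apply \eqref{rsvd} to $S\Pi$ with $K=\lceil C\log^{n/2}(1/\epsilon)\rceil$ and $h$ sufficiently small. This uses $2K+1$ forward queries and gives a projection $P$. At most $2K+1$ adjoint queries then determine $PS$, and
\[
\|S-PS\|_{\rm HS}\le\|S-S\Pi\|_{\rm HS}+\|(I-P)S\Pi\|_{\rm HS}.
\]
Markov's inequality gives $\mathcal N_{\rm adj}(\epsilon)\le C\log^{n/2}(1/\epsilon)$.

\subsection{Lower Bounds}

We reduce each lower bound to the following elementary fact.

\begin{lemma}\label{info}
Let $v$ be uniformly distributed on $[-1,1]^d$. If an algorithm evaluates at most $d/2$ adaptively chosen linear functionals of $v$, then its output $\tilde v$ satisfies $\|\tilde v-v\|_{\ell^1}\le10^{-4}d$ with probability at most $5^{-d}$.
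\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and uses exactly $\lfloor d/2\rfloor$ orthonormal functionals. Suppose first that $v$ is standard Gaussian. Given the answers, $v$ is a Gaussian with identity covariance on an affine subspace of dimension $r=\lceil d/2\rceil$. Its density there is at most one.

By the Cauchy--Binet formula, the volume of a subset of this subspace is at most the sum of the volumes of its $\binom dr$ coordinate projections. With $\theta=10^{-4}$, the probability of success is thus at most
\[
2^d\frac{(2\theta d)^r}{r!}\le2^d(4e\theta)^{d/2}.
\]
The uniform density on $[-1,1]^d$ is at most $3^d$ times the Gaussian density, and $6\sqrt{4e\theta}<1/5$.
\end{proof}

For the first two bounds, rescale time so that $\lambda<1<\Lambda$. Fix any $\alpha\in(0,1)$, and take $\delta$ so small that every tame coefficient satisfies $\lambda I\le A\le\Lambda I$.

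\paragraph{With the adjoint.} Let $K$ be large and $N=\lceil|k^{(K)}|\rceil$. Proposition~\ref{trunc}, followed by Proposition~\ref{steer}(b), realizes $(I+E)e^{T\Delta}P_K$ in time $T$ whenever $\|E\|\le\eta_N$. Taking $E=Ye^{-T\Delta}$ shows that the class contains every operator
\[
S=e^{T\Delta}P_K+Y,\qquad Y=P_KYP_K,\qquad\|Y\|\le\rho=\eta_Ne^{-TN^2}.
\]
Note that $\rho\ge\exp(-CK^{2/n})$.

Let $Y$ have the matrix $(\rho/K)v$, with $v\in[-1,1]^{K\times K}$. The answer to a forward or adjoint query is determined by $K$ linear functionals of $v$. An approximation of the kernel with $L^1$-error $\epsilon$ determines each entry of $v$ to within $\epsilon K/\rho$. By Lemma~\ref{info}, more than $K/2$ queries are needed if $\epsilon\le10^{-4}\rho/K$. This holds for $K=\lfloor c\log^{n/2}(1/\epsilon)\rfloor$.

\paragraph{Without the adjoint.} Now fix $K$ so that Proposition~\ref{trunc} applies with $\tau_0=T/2$, and fix $N\ge2$ with $\ran P_K\subset V_N$. For large $L$, follow the propagator $e^{(T-2L^{-2})\Delta}P_K$ by that of Proposition~\ref{steer}(c), with
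\[
Zf=e^{n(T-2L^{-2})}\langle f,\phi_\one\rangle\,e^{-2\Delta/L^2}g,\qquad g=L^{-C_2}\sum_{k\in[L]^n}v_k\phi_k,\qquad|v_k|\le1 .
\]
This is allowed if the constant $C_2$ is large. The resulting propagator is $f\mapsto e^{T\Delta}P_Kf+\langle f,\phi_\one\rangle g$. Reversing time, we see that the class contains every operator
\[
Sf=e^{T\Delta}P_Kf+\langle f,g\rangle\phi_\one .
\]
A forward query reveals one linear functional of $v$. An $\epsilon$-approximation determines each $v_k$ to within $\epsilon L^{C_2}$. By Lemma~\ref{info}, more than $L^n/2$ queries are needed if $\epsilon\le10^{-4}L^{-C_2}$. Hence $\mathcal N_{\rm fwd}(\epsilon)\ge\epsilon^{-c}$.

\paragraph{The exponent $n$.} By Theorem~\ref{main}, the kernel $c_0\phi_\one(x)\phi_\one(y)$, with a small $c_0=c_0(n)>0$, is realized in time $T/2$ by a coefficient depending only on $n$ and $T$. Assume that $[\lambda,\Lambda]$ contains its ellipticity range and the interval $[1/2,3/2]$.

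On the cube $[\pi/6,\pi/3]^n$ we have $\partial_1\phi_\one\ge c$. Place in this cube $d\asymp h^{-n}$ disjoint balls of radius $h$, with centers $x^j$. Fix a nonzero smooth function $\varphi$ supported in the unit ball, and a smooth function $\zeta$ with $\zeta(0)=0$ and $\zeta(1)=1$. For $v\in[-1,1]^d$ and $0\le t\le h^2$, put
\[
\Theta=\theta h^2\zeta(t/h^2)\sum_jv_j\varphi\Big(\frac{x-x^j}h\Big),\qquad u=e^{-nt}\phi_\one+\partial_1\Theta,\qquad F=\Theta_t-\Delta\Theta .
\]
Then $u_t-\Delta u=\partial_1F$ and $|F|+|\partial_1^2\Theta|\le C\theta$. For a small fixed $\theta$, we have $\partial_1u\ge c$ on the balls. Thus $u$ solves \eqref{pde} with $A=I+(F/\partial_1u)e_1e_1^\top$ on the balls and $A=I$ elsewhere, and $|A-I|\le1/2$.

Run the rank-one coefficient, then the heat flow for time $T/2-h^2$, and then this $A$. After reversing time, the propagator is
\[
Sf=c_0e^{-n(T/2-h^2)}\langle f,u(\cdot,h^2)\rangle\phi_\one .
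\]
A forward query again reveals one linear functional of $v$. An $\epsilon$-approximation of the kernel determines $u(\cdot,h^2)$ to within $C\epsilon$ in $L^1(\Omega)$. Testing against the functions $(\partial_1\varphi)((x-x^j)/h)$, which have disjoint supports, gives an estimate $\tilde v$ with
\[
\|\tilde v-v\|_{\ell^1}\le C\epsilon h^{-n-1}\le C\epsilon d/h .
\]
Take $h$ to be a large multiple of $\epsilon$. Lemma~\ref{info} gives $\mathcal N_{\rm fwd}(\epsilon)>d/2\ge c\epsilon^{-n}$. This completes the proof of Theorem~\ref{learn}.\qed

\begin{remark}
The first two lower bounds also hold for learning a time-separated block of $G$ from forcing terms. Extend $A$ by $I$ to $(-1,T+1)$, apply forcing on $\Omega\times(-1,0)$, and observe on $\Omega\times(T,T+1)$. Each such query can be simulated by one query to $S$. An $L^1$-error $\epsilon$ on the block determines $\langle S\phi_k,\phi_l\rangle$ to within $C|k|^2|l|^2\epsilon$, and this factor only changes the constants above. The adjoint therefore cannot be dropped from a polylogarithmic bound in which each block is learned from its own data.
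\end{remark}

\section{Summary and Discussion}\label{s6}

In dimension two and higher, the maximum principle is the only obstruction to a finite sine series being a finite-time parabolic Green's function, apart from borderline cases. This flexibility fixes the learning rate of the initial-to-final map. The randomized SVD is optimal up to a constant factor, and no forward-only algorithm has polylogarithmic complexity.

Several questions remain. Our construction uses the common eigenfunctions of diagonal operators on a cube, and we have not treated general domains. We do not decide which kernels on the boundary of the set \eqref{mp} are realizable. Nor do we characterize kernels of infinite rank, for which the decay $\sigma_K\le\exp(-cK^{2/n})$ is a further necessary condition. The exact exponent of $\mathcal N_{\rm fwd}$ is open. Finally, our lower bounds assume that the solution is not observed between times $0$ and $T$. They do not apply when the whole space-time solution is available.

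\end{document}
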